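\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bN}{{\bf N}}
\newcommand{\bR}{{\bf R}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}

\title{Linear Convergence of Rank-One Matrix Pursuit\\ by Erasing a Row}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Wang, Lai, Lu, Fan, Davulcu
and Ye: orthogonal rank-one matrix pursuit on a partially observed $n\times m$
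matrix converges linearly, with factor $\sqrt{1-1/\min(m,n)}$. We observe that one
iteration does at least as well as erasing any single row or column of the
residual. The rate then follows from the pigeonhole principle. The proof uses no
singular value decomposition and no orthogonality relation, and it solves no least
squares problem or line search. It also covers the economic algorithm, matrix
sensing and inexact singular vectors. In addition, it shows that the power method,
started from the largest row or column of the residual, gives the full rate however
early it is stopped.
\end{abstract}

\noindent{\bf Key words.} Matrix completion, matching pursuit, rank-one
approximation, linear convergence

\section{Introduction}

Low rank matrix completion asks for a matrix of small rank that agrees with a given
matrix $\bY\in\mathbb R^{n\times m}$ on a set $\Omega$ of observed positions
\cite{CR09}. It is a standard model in collaborative filtering and image recovery.
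Wang, Lai, Lu, Fan, Davulcu and Ye \cite{Wang} approach it by orthogonal rank-one
matrix pursuit (OR1MP), a matrix version of orthogonal matching pursuit
\cite{Pati}. Each iteration selects one rank-one matrix and then refits the weights
by least squares. Their main theorem says that, for every $\bY$ and every $\Omega$,
the residuals on the observed positions obey
\begin{equation}\label{main}
\|\bR_k\|\ \le\ \left(\sqrt{1-\frac1{\min(m,n)}}\right)^{k-1}\|\bY\|_\Omega,
\qquad k\ge1.
\end{equation}
Our purpose is to prove \eqref{main} as simply as possible.

\subsection{Related Works}

Geometric decay of matching pursuit in finite dimensions goes back to Mallat and
Zhang \cite{MZ93}. Khanna et al.\ \cite{Khanna} and Locatello et al.\
\cite{Locatello} obtain linear rates for general dictionaries. To get the explicit
constant in \eqref{main} from such a result, one must still estimate how well
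rank-one matrices can correlate with a residual.

We know three direct arguments. The proof in \cite[\S3]{Wang} shows that the
residual is orthogonal to the selected matrices and that these are linearly
independent on $\Omega$. It then estimates the progress of an iteration through a
QR factorization. A much shorter proof compares the iteration with an exact line
search. It appears in \cite[\S\S4, 6]{Wang}, and Yang et al.\
\cite[Theorem~1]{Yang} use it for tensors. Yao and Kwok \cite{YK16} replace the
line search by a step proportional to the top singular value $\sigma_1(\bR_k)$ and
apply the descent inequality for smooth functions. The last two arguments are the
simplest that we know. All three consist of the same two tasks:
\begin{itemize}
\item Compute the progress of a step in terms of the spectrum, arriving at
$\|\bR_{k+1}\|^2\le\|\bR_k\|^2-\sigma_1^2(\bR_k)$.
\item Bound $\sigma_1^2(\bR_k)$ below by $\|\bR_k\|^2/\min(m,n)$. This is the
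standard consequence of the singular value decomposition (SVD) through
$\|\bR_k\|^2=\sum_i\sigma_i^2(\bR_k)$.
\end{itemize}

We avoid both tasks by comparing the iteration with a competitor whose error can be
read off directly, namely one row or column of the residual. The ingredients of
this comparison are not new. Testing the least squares step against a change of the
newest weight alone is taken from \cite{Wang,Yang}. Bounding the masked norm by the
full norm is what the smoothness inequality of \cite{YK16} amounts to for the square
loss. The largest row, or the largest fiber of a tensor, is a well-known lower bound
for the spectral norm; see Li et al.\ \cite{LNSU}, and see Mao and Yang \cite{MY20}
for its use in approximation algorithms. What we add is to let the row supply both
the trial weight and the competitor, so that the spectral norm need not be computed
or estimated at all.

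The contributions of this paper are:
\begin{itemize}
\item We prove \eqref{main}, with the same constant and no added hypothesis, from
one chain of three inequalities and the pigeonhole principle. No result of
\cite{Wang} or of any other paper is used.
\item We obtain the rates in \cite[Theorems 4.1, 5.1 and 6.1]{Wang} from the same
chain.
\item We weaken the accuracy required of the singular vectors. As a consequence, a
suitably started power method loses nothing in the rate.
\end{itemize}

\subsection{Notations and Organization}

For real $n\times m$ matrices we write $\langle\bA,\bB\rangle=\sum_{i,j}A_{ij}B_{ij}$
and $\|\bA\|=\sqrt{\langle\bA,\bA\rangle}$. The matrix $\bA_\Omega$ agrees with
$\bA$ on $\Omega$ and is zero elsewhere, and $\|\bA\|_\Omega=\|\bA_\Omega\|$. We put
$d=\min(m,n)$. An \emph{atom} is a rank-one matrix of norm one, that is, a matrix
$\bu\bv^T$ with unit vectors $\bu$ and $\bv$. A \emph{line} of $\bA$ is the
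$n\times m$ matrix obtained by keeping one row or one column of $\bA$ and setting
all other entries to zero. A line has rank at most one, so it is a nonnegative
multiple of an atom. Numbered statements of \cite{Wang} refer to its arXiv version.

Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:conv} contains the
whole proof of \eqref{main}. Sections~\ref{sec:econ}, \ref{sec:sense}
and~\ref{sec:inexact} treat the economic algorithm, matrix sensing and inexact
singular vectors. Section~\ref{sec:concl} concludes.

\section{Orthogonal Rank-One Matrix Pursuit}\label{sec:alg}

Algorithm~\ref{alg} is the method of \cite{Wang}, with each step written as the
optimization problem that defines it there. The maximizers $\bu\bv^T$ in Step~1 are
given by the top singular vector pairs $(\bu,\bv)$ of $\bR_k$, which is how they are
computed in practice. Ties in either step may be broken arbitrarily.

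\begin{algorithm}[ht]
\caption{Orthogonal Rank-One Matrix Pursuit (OR1MP) \cite{Wang}}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $\bY_\Omega$. \quad {\bf Initialize:} $\bX_0=0$.
\FOR{$k=1,2,\dots$}
\STATE {\bf Step 1:} Let $\bR_k=\bY_\Omega-\bX_{k-1}$. Choose an atom $\bM_k$ that
maximizes $\langle\bR_k,\bM\rangle$ over all atoms $\bM$.
\STATE {\bf Step 2:} Choose $\theta^k\in\mathbb R^k$ that minimizes
$\|\bY-\sum_{i=1}^k\theta_i\bM_i\|_\Omega$.
\STATE {\bf Step 3:} Let $\bX_k=\sum_{i=1}^k\theta^k_i(\bM_i)_\Omega$.
\ENDFOR
\STATE {\bf Output} (if stopped after iteration $k$):
$\hat\bY=\sum_{i=1}^k\theta_i^k\bM_i$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis of Algorithm~\ref{alg}}\label{sec:conv}

The following is the main theorem of \cite{Wang}, numbered 3.1 there.

\begin{theorem}\label{thm:main}
For every $\bY$ and $\Omega$, the residuals of Algorithm~\ref{alg} satisfy
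\[
\|\bR_k\|\ \le\ \left(\sqrt{1-\frac1{\min(m,n)}}\right)^{k-1}\|\bY\|_\Omega
\qquad\text{for all }k\ge1.
\]
\end{theorem}

We need a single property of the algorithm. It says that an iteration is at least as
good as erasing a row or a column of the residual.

\begin{property}\label{prop:erase}
$\|\bR_{k+1}\|\le\|\bR_k-\bS\|$ for every line $\bS$ of $\bR_k$.
\end{property}

\begin{proof}
Write $\bS=t\bN$ with $t\ge0$ and $\bN$ an atom. Then
\begin{equation}\label{chain}
\|\bR_{k+1}\|\ \le\ \|\bR_k-t\bM_k\|_\Omega\ \le\ \|\bR_k-t\bM_k\|\ \le\
\|\bR_k-t\bN\|.
\end{equation}
The first inequality holds because Step~2 could have kept the old weights and given
$\bM_k$ the weight $t$. The second holds because the full norm counts more entries.
The third holds because, by Step~1, $\bM_k$ minimizes
$\|\bR_k-t\bM\|^2=\|\bR_k\|^2+t^2-2t\langle\bR_k,\bM\rangle$ over all atoms $\bM$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
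The matrix $\bR_k$ has $d$ rows or $d$ columns, and one of these carries at least
the fraction $1/d$ of $\|\bR_k\|^2$. Erasing it, Property~\ref{prop:erase} gives
$\|\bR_{k+1}\|^2\le(1-1/d)\|\bR_k\|^2$. Since $\bR_1=\bY_\Omega$, the theorem
follows by induction.
\end{proof}

\begin{remark}
In \cite{Wang}, Step~2 is carried out by inverting the Gram matrix of
$(\bM_1)_\Omega,\dots,(\bM_k)_\Omega$. Its invertibility for $\bR_k\ne0$ is proved
there before the theorem; here it is a consequence. Indeed, if $\bR_k\neq0$, the
contraction just proved gives $\bR_i\neq0$ and $\|\bR_{i+1}\|<\|\bR_i\|$ for all
$i\le k$. So each $(\bM_i)_\Omega$ lowers the minimum in Step~2, and hence lies
outside the span of its predecessors.
\end{remark}

\begin{remark}
The crude competitor costs nothing in the worst case. Let all entries be observed,
and let $\bY$ have $d$ ones on its diagonal and zeros elsewhere. By the
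Cauchy--Schwarz inequality, $|\langle\bY,\bM_1\rangle|\le1$. Hence
$\|\bY-\theta\bM_1\|^2\ge d-2|\theta|+\theta^2\ge d-1$ for all $\theta$, and
Theorem~\ref{thm:main} holds with equality at $k=2$.
\end{remark}

\section{The Economic Algorithm}\label{sec:econ}

The economic algorithm (EOR1MP) of \cite{Wang} saves storage by fitting only two
weights. It keeps Step~1 and replaces Steps 2 and 3 by
\[
(\alpha_1^k,\alpha_2^k)\in\arg\min_{\alpha_1,\alpha_2}
\|\bY-\alpha_1\bX_{k-1}-\alpha_2\bM_k\|_\Omega,
\qquad
\bX_k=\alpha_1^k\bX_{k-1}+\alpha_2^k(\bM_k)_\Omega .
\]

\begin{theorem}[{\cite[Theorem 4.1]{Wang}}]\label{thm:econ}
The residuals of EOR1MP satisfy \eqref{main}.
\end{theorem}

\begin{proof}
Step~2 entered Section~\ref{sec:conv} only through the first inequality of
\eqref{chain}. That inequality now follows from the choice
$(\alpha_1,\alpha_2)=(1,t)$.
\end{proof}

\section{An Extension to the Matrix Sensing Problem}\label{sec:sense}

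In matrix sensing one observes ${\bf b}=\mathcal A(\bY)$ for a linear map
$\mathcal A$. Let $\mathcal A^\dagger$ be its pseudoinverse. Then
$P=\mathcal A^\dagger\mathcal A$ is an orthogonal projector on
$\mathbb R^{n\times m}$, and $P\bY=\mathcal A^\dagger{\bf b}$ is known. The sensing
algorithm of \cite[\S5]{Wang} is Algorithm~\ref{alg} with $\bA_\Omega$ replaced by
$P\bA$ throughout, so that $\|\bA\|_\Omega$ becomes $\|P\bA\|$. The same replacement
can be made in EOR1MP.

\begin{theorem}[{cf.\ \cite[Theorem 5.1]{Wang}}]\label{thm:sense}
Both sensing algorithms satisfy
$\|\bR_k\|\le(\sqrt{1-1/d}\,)^{k-1}\|\mathcal A^\dagger{\bf b}\|$ for all $k\ge1$.
\end{theorem}

\begin{proof}
The residual $\bR_k$ lies in the range of $P$. The same trial weights as before
therefore give
\[
\|\bR_{k+1}\|\le\|\bR_k-tP\bM_k\|=\|P(\bR_k-t\bM_k)\|\le\|\bR_k-t\bM_k\|.
\]
This replaces the first two inequalities of \eqref{chain}. The rest of the proof is
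unchanged, with $\bR_1=\mathcal A^\dagger{\bf b}$.
\end{proof}

\section{Effect of Inexact Top Singular Vectors}\label{sec:inexact}

The proof compares $\bM_k$ with only one other atom, so Step~1 need not be solved
exactly. Let $\ell_k$ be the largest norm of a line of $\bR_k$. As in
Section~\ref{sec:conv}, $\ell_k^2\ge\|\bR_k\|^2/d$.

\begin{theorem}\label{thm:inexact}
Let $0<q\le1$. In any of the algorithms above, let Step~1 return an arbitrary atom
$\bM_k$ with
\begin{equation}\label{weak}
\langle\bR_k,\bM_k\rangle\ \ge\ q\,\ell_k .
\end{equation}
Then $\|\bR_k\|\le(\sqrt{1-q^2/d}\,)^{k-1}\|\bR_1\|$ for all $k\ge1$.
\end{theorem}

\begin{proof}
The bound $\|\bR_{k+1}\|\le\|\bR_k-t\bM_k\|$ did not depend on how $\bM_k$ or $t$
was chosen. With $t=q\ell_k$ it gives
\[
\|\bR_{k+1}\|^2\ \le\ \|\bR_k\|^2+t^2-2t\langle\bR_k,\bM_k\rangle
\ \le\ \|\bR_k\|^2-t^2\ \le\ \Big(1-\frac{q^2}{d}\Big)\|\bR_k\|^2 .\qedhere
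\]
\end{proof}

Suppose $\bR_k\neq0$, and write a line of largest norm as $\bS=\ell_k\bN$ with $\bN$
an atom. Since $\langle\bR_k,\bS\rangle=\|\bS\|^2$, we have
\begin{equation}\label{start}
\langle\bR_k,\bN\rangle=\ell_k .
\end{equation}
Thus \eqref{weak} follows from the hypothesis
$\langle\bR_k,\bM_k\rangle\ge q\max_{\bM}\langle\bR_k,\bM\rangle$, with the maximum
over atoms, and Theorem~\ref{thm:inexact} contains \cite[Theorem 6.1]{Wang}. Unlike
that hypothesis, \eqref{weak} can be checked in one pass over the residual. It can
also be guaranteed with $q=1$ by the choice of starting point.

\begin{corollary}\label{cor:power}
Whenever $\bR_k\ne0$, let Step~1 start from the atom $\bN=\bu\bv^T$ above, apply any
finite number of the power method updates
\[
\bu\leftarrow\frac{\bR_k\bv}{\|\bR_k\bv\|},\qquad
\bv\leftarrow\frac{\bR_k^T\bu}{\|\bR_k^T\bu\|},
\]
and return $\bM_k=\bu\bv^T$. Then the bounds of Theorems~\ref{thm:main},
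\ref{thm:econ} and~\ref{thm:sense} hold unchanged.
\end{corollary}

\begin{proof}
By \eqref{start}, the value $\bu^T\bR_k\bv=\langle\bR_k,\bu\bv^T\rangle$ starts at
$\ell_k>0$. While this value is positive, the denominators are nonzero. Each update
maximizes it over one unit vector with the other held fixed, so it never decreases.
Hence \eqref{weak} holds with $q=1$.
\end{proof}

\begin{remark}
Corollary~\ref{cor:power} allows no updates at all. In matrix completion every
$\bM_k$ then vanishes outside $\Omega$, and the output predicts zero for every
missing entry. So the rate \eqref{main} concerns the fit to the observed entries
only. The benefit of accurate singular vectors for prediction is a separate
question.
\end{remark}

\section{Conclusion}\label{sec:concl}

In this paper, we derived the linear convergence of orthogonal rank-one matrix
pursuit from one comparison: an iteration is no worse than erasing a line of the
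residual. The constant $1-1/\min(m,n)$ bounds the share of the squared norm left
after the largest line is erased. The same comparison handles the economic and
sensing algorithms, and it shows that a power method started from that line keeps
the full rate.

\begin{thebibliography}{10}

\bibitem{CR09}
E.~J. Cand\`es and B.~Recht, \emph{Exact matrix completion via convex optimization},
Found. Comput. Math., 9 (2009), pp.~717--772.

\bibitem{Khanna}
R.~Khanna, M.~Tschannen, and M.~Jaggi, \emph{Pursuits in structured non-convex
matrix factorizations}, arXiv:1602.04208, 2016.

\bibitem{LNSU}
Z.~Li, Y.~Nakatsukasa, T.~Soma, and A.~Uschmajew, \emph{On orthogonal tensors and
best rank-one approximation ratio}, SIAM J. Matrix Anal. Appl., 39 (2018),
pp.~400--425; arXiv:1707.02569.

\bibitem{Locatello}
F.~Locatello, R.~Khanna, M.~Tschannen, and M.~Jaggi, \emph{A unified optimization
view on generalized matching pursuit and Frank--Wolfe}, in Proc. AISTATS, 2017;
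arXiv:1702.06457.

\bibitem{MZ93}
S.~G. Mallat and Z.~Zhang, \emph{Matching pursuits with time-frequency
dictionaries}, IEEE Trans. Signal Process., 41 (1993), pp.~3397--3415.

\bibitem{MY20}
X.~Mao and Y.~Yang, \emph{Several approximation algorithms for sparse best rank-1
approximation to higher-order tensors}, arXiv:2012.03092, 2020.

\bibitem{Pati}
Y.~C. Pati, R.~Rezaiifar, and P.~S. Krishnaprasad, \emph{Orthogonal matching
pursuit: Recursive function approximation with applications to wavelet
decomposition}, in Proc. 27th Asilomar Conference on Signals, Systems and
Computers, 1993, pp.~40--44.

\bibitem{Wang}
Z.~Wang, M.-J. Lai, Z.~Lu, W.~Fan, H.~Davulcu, and J.~Ye, \emph{Orthogonal rank-one
matrix pursuit for low rank matrix completion}, SIAM J. Sci. Comput., 37 (2015),
pp.~A488--A514; arXiv:1404.1377.

\bibitem{Yang}
Y.~Yang, S.~Mehrkanoon, and J.~A.~K. Suykens, \emph{Higher order matching pursuit
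for low rank tensor learning}, arXiv:1503.02216, 2015.

\bibitem{YK16}
Q.~Yao and J.~T. Kwok, \emph{Learning of generalized low-rank models: A greedy
approach}, arXiv:1607.08012, 2016.

\end{thebibliography}

\end{document}
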